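# A Short Proof of the Functional Central Limit Theorem for Polyak-Ruppert Averaged Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the functional central limit theorem of Li et al. (2023a) for averaged synchronous Q-learning. The partial sums of the errors obey a stochastic approximation recursion of their own, whose input is a random walk up to a negligible term. A deterministic induction shows that they track this walk to within a multiple of its oscillation over $\lceil 1/\eta_T\rceil$ steps, where $\eta_T$ is the last step size. Donsker's theorem then gives the result. The argument covers every step size allowed in the original theorem and needs only two moments of the rewards instead of four. It also applies to entropy-regularized Q-learning.

## 1 INTRODUCTION

Q-learning (Watkins, 1989) estimates the optimal Q-function $Q^*$ of a Markov decision process (MDP) by stochastic approximation (SA). Averaging its iterates $Q_t$, in the manner of Ruppert (1988) and Polyak and Juditsky (1992), produces an asymptotically normal estimator. Li et al. (2023a) proved a functional central limit theorem (functional CLT) for this procedure: the whole path

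$$\phi_T(u):=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tu\rfloor}(Q_t-Q^*),\qquad u\in[0,1],$$

has a Brownian limit. Their theorem justifies online confidence intervals for $Q^*$ that need no variance estimate.

The original proof solves the linearized recursion first and sums the solution afterwards. Each noise term then carries a matrix weight that depends on where the sum ends. The resulting process is not a martingale, and controlling it uniformly in $u$ is the main difficulty. These weights are still present in recent extensions (Li et al., 2023b, 2026; Panda et al., 2024; Liu, 2025).

In this paper, we sum the recursion and never solve it. The partial sums $S_k=\sum_{t=1}^k(Q_t-Q^*)$ satisfy

$$S_k=S_{k-1}+\eta_k\,(W_k-GS_{k-1}),\qquad S_0=0, \tag{1}$$

where $G$ is a fixed matrix and $W_k$ is close to a random walk. Thus $GS_k$ follows the moving target $W_k$ with a delay of order $1/\eta_k$. Up to time $T$ this delay is $o(T)$, and in $o(T)$ steps a random walk moves only $o_{\mathbb P}(\sqrt T)$. Hence $GS_k$ and the walk have the same scaling limit. One deterministic inequality, Lemma B.2, makes this precise.

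**Paper organization.** Section 2 fixes the setting. Section 3 states the theorem, compares the available proofs and outlines ours. Section 4 treats entropy regularization, and Section 5 concludes. The appendix records the sources of our techniques and contains the complete proofs.

## 2 PRELIMINARIES

**Discounted MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, let $D=|\mathcal S\times\mathcal A|$, and let $\gamma\in(0,1)$. Write $P\in\mathbb R^{D\times|\mathcal S|}$ for the transition matrix and $r\in\mathbb R^D$ for the vector of means of the random rewards $R(s,a)$. For a policy $\pi$ and $Q\in\mathbb R^D$, put

$$(\Pi^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad P^\pi=P\Pi^\pi,\qquad (\mathcal LQ)(s)=\max_aQ(s,a).$$

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm or the matrix norm it induces. We have

$$\|\mathcal LQ-\mathcal LQ'\|\le\|Q-Q'\|, \tag{2}$$

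so the Bellman operator $\mathcal TQ=r+\gamma P\mathcal LQ$ is a $\gamma$-contraction. Its fixed point is $Q^*$. We write $\pi_Q$ for a policy that is greedy for $Q$, meaning $\Pi^{\pi_Q}Q=\mathcal LQ$. The optimal policies are those that are greedy for $Q^*$.

**Q-learning.** A generative model supplies i.i.d. pairs $(r_t,P_t)$ with mean $(r,P)$. The vector $r_t$ holds one sampled reward for each $(s,a)$, and the corresponding row of $P_t$ is the indicator of a sampled next state. From an arbitrary fixed $Q_0$, the algorithm computes

$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t\,(r_t+\gamma P_t\mathcal LQ_{t-1}),\qquad t\ge1. \tag{3}$$

**Bellman noise.** The sampling errors at the fixed point,

$$Z_t=(r_t-r)+\gamma(P_t-P)\mathcal LQ^*,$$

are i.i.d. and centered. We denote their covariance by $\mathrm{Var}(Z)$ and their partial sums by $M_k=\sum_{t=1}^kZ_t$.

## 3 FUNCTIONAL CENTRAL LIMIT THEOREM UNDER FINITE VARIANCE

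We use three assumptions, each implied by its counterpart in Li et al. (2023a). The first asks for two moments of the rewards, where they ask for four. The second is their Lipschitz condition. The third is their step-size condition with two requirements removed: monotonicity of $t\eta_t$, and the bound $\sum_{t\le T}\eta_t=O(T\eta_T)$.

**Assumption 3.1.** Every reward satisfies $\mathbb E|R(s,a)|^2<\infty$.

**Assumption 3.2.** For some optimal policy $\pi^*$ and some $L<\infty$,

$$\|(P^{\pi_Q}-P^{\pi^*})(Q-Q^*)\|\le L\|Q-Q^*\|^2\quad\text{for all }Q\in\mathbb R^D.$$

**Assumption 3.3.** The step sizes lie in $(0,1]$ and satisfy (i) $\eta_t\downarrow0$ and $t\eta_t\to\infty$; (ii) $\eta_{t-1}-\eta_t=o(\eta_{t-1}^2)$; (iii) $\sum_{t\le T}\eta_t=o(\sqrt T)$.

Set $G=I-\gamma P^{\pi^*}$. Since $P^{\pi^*}$ is a stochastic matrix, $G$ is invertible and

$$\|G\|\le1+\gamma,\qquad\|I-\eta G\|\le1-(1-\gamma)\eta\quad\text{for }\eta\in[0,1]. \tag{4}$$

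**Theorem 3.1.** *If Assumptions 3.1–3.3 hold, then*

$$\sup_{u\in[0,1]}\Big\|\phi_T(u)-\frac1{\sqrt T}\,G^{-1}M_{\lfloor Tu\rfloor}\Big\|=o_{\mathbb P}(1). \tag{5}$$

*Consequently, in the Skorokhod space $\mathsf D([0,1],\mathbb R^D)$ with the $J_1$ topology,*

$$\phi_T\overset{w}{\to}\mathrm{Var}_Q^{1/2}B_D,\qquad \mathrm{Var}_Q=G^{-1}\,\mathrm{Var}(Z)\,G^{-\top},$$

*where $B_D$ is a standard $D$-dimensional Brownian motion.*

This contains Theorem 3.1 of Li et al. (2023a). The moment assumption is the weakest one under which $\mathrm{Var}_Q$ is defined. At $u=1$, equation (5) is also the linear expansion in their Theorem 4.2.

**Comparison with previous proofs.** The proof of Li et al. (2023a, Appendices C–E) encloses the error between two auxiliary sequences. It expands their partial sums into as many as six terms, using the weights

$$A_j^k=\eta_j\sum_{t=j}^k\prod_{i=j+1}^t(I-\eta_iG).$$

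It imports the properties of these weights from Polyak and Juditsky (1992) and a finite-sample bound from Chen et al. (2020). The hardest term needs, in addition, fourth-moment estimates in a complex basis, a partition of time into blocks, and Burkholder's inequality.

Later work reaches more general models with similar tools. Li et al. (2023b) keep the weights and prove a separate lemma for their dependence on the endpoint, assuming $p>2$ moments and $\sum_t\eta_t^2<\infty$. Panda et al. (2024), Liu (2025) and Li et al. (2026) use the weights with polynomial step sizes. For strongly convex stochastic gradient descent, Wei et al. (2023) introduce three auxiliary recursions and prove tightness for the partial sums of the leading one, with polynomial step sizes and $p>2$ moments. None of these statements covers the schedule $\eta_t=(t\log(t+2))^{-1/2}$, which the original theorem allows.

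Our proof uses no matrix products, sandwich, blocking or higher moments, and no tightness estimate beyond the one for an i.i.d. random walk. It has two lemmas, each proved by a one-step induction. The outside results it uses are Donsker's theorem, Doob's $L^2$ inequality and Slutsky's lemma.

### 3.1 Proof Sketch

The three steps below are carried out in full in Appendix B.

**Step 1: Linearization.** The error $\Delta_t=Q_t-Q^*$ follows a linear recursion with three inputs: $Z_t$, a martingale difference of size $O(\|\Delta_{t-1}\|)$, and a remainder of size $O(\|\Delta_{t-1}\|^2)$. Because $\mathcal T$ also contracts in a smooth $\ell_p$-norm, the usual squared-norm calculation gives $\mathbb E\|\Delta_t\|^2=O(\eta_t)$.

**Step 2: A recursion for the partial sums.** Dividing by $\eta_t$ and summing gives (1). The mean-square bound shows that $\max_{k\le T}\|W_k-M_k\|=o_{\mathbb P}(\sqrt T)$.

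**Step 3: Tracking.** We compare $GS_k$ with the average of the last $\lceil1/\eta_T\rceil$ values of $W$. This average moves slowly enough for the contraction in (4) to keep up with it. Hence $\|GS_k-W_k\|$ is at most $3/(1-\gamma)$ times the oscillation of $W$ over windows of that length, which is $o_{\mathbb P}(\sqrt T)$.

## 4 EXTENSION TO ENTROPY REGULARIZATION

Li et al. (2023a, Theorem 6.1) showed that entropy regularization makes Assumption 3.2 unnecessary. Our argument recovers this result too, again with two moments. For $\lambda>0$, let

$$(\mathcal L_\lambda Q)(s)=\lambda\log\sum_a e^{Q(s,a)/\lambda}.$$

Let $Q_\lambda^*$ solve $Q=r+\gamma P\mathcal L_\lambda Q$, and let $\pi_\lambda^*(a|s)\propto e^{Q_\lambda^*(s,a)/\lambda}$.

**Theorem 4.1.** *Replace $(\mathcal L,Q^*,\pi^*)$ by $(\mathcal L_\lambda,Q_\lambda^*,\pi_\lambda^*)$ in (3) and in the definitions of $\phi_T$, $Z_t$ and $G$. Then the conclusions of Theorem 3.1 hold under Assumptions 3.1 and 3.3 alone.*

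The proof is in Appendix C.

## 5 DISCUSSION

We have derived the functional CLT for averaged Q-learning from a mean-square bound and a pathwise tracking inequality. The proof shows what each step-size condition is for. Condition (i) makes the tracking delay short, (ii) yields the mean-square bound, and (iii) removes the nonlinear remainder.

The argument does not optimize constants. In particular, it does not recover the instance-dependent finite-sample bounds of Li et al. (2023a). Since the tracking inequality assumes nothing about the law of its input, it may also shorten proofs for Markovian data. We have not pursued this.

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edition. Wiley.

Bonnerjee, S., Lou, Z., and Wu, W. B. (2026). Sharp asymptotic theory for Q-learning with LD2Z learning rate and its generalization. arXiv:2604.04218.

Borkar, V. S. and Soumyanath, K. (1997). An analog scheme for fixed point computation. I. Theory. *IEEE Transactions on Circuits and Systems I*, 44.

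Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2020). Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19.

Friz, P., Gassiat, P., and Lyons, T. (2015). Physical Brownian motion in a magnetic field as a rough path. *Transactions of the American Mathematical Society*, 367.

Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*.

Li, X., Yang, W., Liang, J., Zhang, Z., and Jordan, M. I. (2023a). A statistical analysis of Polyak-Ruppert averaged Q-learning. *AISTATS*, PMLR 206:2207–2261. arXiv:2112.14582.

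Li, X., Liang, J., and Zhang, Z. (2023b). Online statistical inference for nonlinear stochastic approximation with Markovian data. arXiv:2302.07690, revised version.

Li, X., Liang, J., and Zhang, Z. (2026). Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.

Liu, X. (2025). Central limit theorems for asynchronous averaged Q-learning. arXiv:2509.18964.

Moulines, E. and Bach, F. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*.

Nelson, E. (1967). *Dynamical Theories of Brownian Motion*. Princeton University Press.

Panda, S. K., Liu, R., and Xiang, Y. (2024). Asymptotic analysis of sample-averaged Q-learning. arXiv:2410.10737.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30.

Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins-Monro process. Technical report, Cornell University.

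Watkins, C. (1989). *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.

Wei, Z., Zhu, W., and Wu, W. B. (2023). Weighted averaged stochastic gradient descent: Asymptotic normality and optimality. arXiv:2307.06915, revised version.

Whitt, W. (2002). *Stochastic-Process Limits*. Springer.

Xie, C. and Zhang, Z. (2022). A statistical online inference approach in averaged stochastic approximation. *NeurIPS*.

## A RELATED WORK

**Functional limits for averaged SA.** Lee et al. (2022) proved a functional CLT for stochastic gradient descent and built random-scaling inference on it. Xie and Zhang (2022) treat constant step sizes through Markov chain theory. Bonnerjee et al. (2026) couple the partial sums of Q-learning with those of a Gaussian linear recursion. Li et al. (2026) obtain convergence rates. They identify the delayed response of the partial sums to the noise as one source of error and call it algorithmic smoothing. Lemma B.2 is a pathwise bound on that effect.

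**Mean-square bounds.** Lemma B.1 is a known type of estimate (Chen et al., 2020; Chandak, 2026), and we prove it to keep the paper self-contained. The use of $\ell_p$-norms as Lyapunov functions for such fixed-point schemes goes back to Borkar and Soumyanath (1997). The preprint *A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants* (arXiv:2404.14442) passes from $\ell_\infty$ to a large even $p$, as we do. Chen et al. (2020) use the smoothness of $\|\cdot\|_p^2$ inside a Moreau envelope.

**Summation by parts and tracking.** Dividing by the step size and summing is a standard way to study the terminal average (Moulines and Bach, 2011; Fort, 2015). It leaves the boundary term $\Delta_k/\eta_k$. A mean-square bound controls this term for one $k$, but not uniformly in $k$. Our contribution is to read the summed identity as the recursion (1), which gives uniform control deterministically. We have not seen this route taken for averaged SA.

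The idea has a classical analogue in continuous time: an integrated Ornstein–Uhlenbeck velocity converges uniformly to its driving path as the mass vanishes (Nelson, 1967; see also Friz et al., 2015). The moving average in the proof of Lemma B.2 is the Steklov mean of approximation theory.

## B PROOF OF THEOREM 3.1

### B.1 Preliminaries

The letter $C$ denotes finite constants that do not depend on $t$, $k$ or $T$. The algorithm does not use $\eta_0$, so we set $\eta_0=\eta_1$. Assumption 3.3(ii) and $\eta_t\to0$ give

$$\eta_{t-1}/\eta_t=1+o(\eta_t). \tag{6}$$

For a sequence $X=(X_k)_{k\ge0}$ in $\mathbb R^D$, define

$$\operatorname{osc}_{h,T}(X)=\max\{\|X_k-X_j\|:\ 0\le j\le k\le T,\ k-j\le h\}.$$

**Theorem B.1 (Donsker).** *Let $X_k$ be the partial sums of i.i.d. centered vectors in $\mathbb R^D$ with finite covariance $\Sigma$. Then:*

*(a) $T^{-1/2}X_{\lfloor T\cdot\rfloor}\overset{w}{\to}\Sigma^{1/2}B_D$ in $\mathsf D([0,1],\mathbb R^D)$;*

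*(b) $\operatorname{osc}_{h,T}(X)=o_{\mathbb P}(\sqrt T)$ whenever $h=h_T=o(T)$.*

For (a), see Whitt (2002, Section 4.3). Part (b) is the tightness contained in the scalar theorem, applied to each coordinate (Billingsley, 1999, Theorems 7.3 and 8.2).

### B.2 Establishing the Functional CLT

**Step 1: Linearization.** Let $\Delta_t=Q_t-Q^*$ and $Z_t'=\gamma(P_t-P)(\mathcal LQ_{t-1}-\mathcal LQ^*)$. The update (3) reads

$$\Delta_t=(1-\eta_t)\Delta_{t-1}+\eta_t(\mathcal TQ_{t-1}-Q^*)+\eta_t(Z_t+Z_t'). \tag{7}$$

By (2), $\|Z_t'\|\le2\|\Delta_{t-1}\|$, so every $\Delta_t$ is square integrable by induction. Both $Z_t$ and $Z_t'$ have mean zero given the first $t-1$ samples. The following bound is proved in Appendix B.3.

**Lemma B.1 (Mean-square bound).** *For all $t\ge1$, $\mathbb E\|\Delta_{t-1}\|^2\le C\eta_t$.*

Define the linearization error

$$\rho(Q)=\mathcal TQ-Q^*-\gamma P^{\pi^*}(Q-Q^*).$$

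Since $\pi_Q$ is greedy for $Q$ and $\pi^*$ is greedy for $Q^*$, we have, coordinatewise,

$$0\le\gamma(P^{\pi_Q}-P^{\pi^*})Q=\rho(Q)\le\gamma(P^{\pi_Q}-P^{\pi^*})(Q-Q^*).$$

Assumption 3.2 therefore gives

$$\|\rho(Q)\|\le L\|Q-Q^*\|^2. \tag{8}$$

**Step 2: A recursion for the partial sums.** Put $\delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}\ge0$. Dividing (7) by $\eta_t$ gives

$$\frac{\Delta_t}{\eta_t}-\frac{\Delta_{t-1}}{\eta_{t-1}}+G\Delta_{t-1}=Z_t+Z_t'+\rho(Q_{t-1})+\delta_t\Delta_{t-1}.$$

Sum over $t=1,\dots,k$ and recall that $S_k=\sum_{t=1}^k\Delta_t$. For $k\ge1$ we obtain $\Delta_k/\eta_k+GS_{k-1}=W_k$, where

$$W_k:=M_k+(\eta_0^{-1}I-G)\Delta_0+\sum_{t=1}^k\big(Z_t'+\rho(Q_{t-1})+\delta_t\Delta_{t-1}\big).$$

Since $\Delta_k=S_k-S_{k-1}$, this is the recursion (1). We set $W_0=0$.

Lemma B.1 bounds the three sums in $W_k-M_k$. For the first we use Doob's $L^2$ inequality in each coordinate, and for the second we use (8). For the third we use $\delta_t\sqrt{\eta_t}\le2(\eta_t^{-1/2}-\eta_{t-1}^{-1/2})$. This gives

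$$
\begin{aligned}
\mathbb E\max_{k\le T}\Big\|\sum_{t=1}^kZ_t'\Big\|^2&\le4D\sum_{t=1}^T\mathbb E\|Z_t'\|^2\le C\sum_{t=1}^T\eta_t=o(T),\\
\mathbb E\sum_{t=1}^T\|\rho(Q_{t-1})\|&\le C\sum_{t=1}^T\eta_t=o(\sqrt T),\\
\mathbb E\sum_{t=1}^T\delta_t\|\Delta_{t-1}\|&\le C\sum_{t=1}^T\delta_t\sqrt{\eta_t}\le\frac{2C}{\sqrt{\eta_T}}=o(\sqrt T).
\end{aligned}
$$

The orders on the right come from Assumption 3.3(iii) and $T\eta_T\to\infty$. By Markov's inequality,

$$\varepsilon_T:=\max_{0\le k\le T}\|W_k-M_k\|=o_{\mathbb P}(\sqrt T). \tag{9}$$

**Step 3: Tracking.** The next lemma is deterministic. It is also proved in Appendix B.3.

**Lemma B.2 (Tracking inequality).** *Let $G$ satisfy (4), and let $h$ be a positive integer with $1/h\le\eta_k\le1$ for $1\le k\le T$. For any sequence $W$ with $W_0=0$, the solution of (1) satisfies*

$$\max_{0\le k\le T}\|GS_k-W_k\|\le\frac3{1-\gamma}\operatorname{osc}_{h,T}(W).$$

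Take $h=\lceil1/\eta_T\rceil$. The lemma applies because the step sizes are nonincreasing, and $h=o(T)$ because $T\eta_T\to\infty$. Since $\operatorname{osc}_{h,T}(W)\le\operatorname{osc}_{h,T}(M)+2\varepsilon_T$, Theorem B.1(b) and (9) give

$$\max_{0\le k\le T}\|GS_k-M_k\|\le\frac3{1-\gamma}\big(\operatorname{osc}_{h,T}(M)+2\varepsilon_T\big)+\varepsilon_T=o_{\mathbb P}(\sqrt T).$$

Multiplying by $G^{-1}/\sqrt T$ proves (5).

The walk $G^{-1}M_k$ has i.i.d. centered increments with covariance $\mathrm{Var}_Q$, and the Skorokhod distance is at most the uniform distance. Theorem B.1(a) and Slutsky's lemma therefore give $\phi_T\overset{w}{\to}\mathrm{Var}_Q^{1/2}B_D$. ∎

### B.3 Proofs of Lemmas

*Proof of Lemma B.1.* Choose an even integer $p\ge2$ so large that $\kappa:=1-\gamma D^{1/p}>0$. Then

$$\|\mathcal TQ-Q^*\|_p\le\gamma D^{1/p}\|Q-Q^*\|\le(1-\kappa)\|Q-Q^*\|_p.$$

So (7) has the form $\Delta_t=x_t+\eta_t(Z_t+Z_t')$, where $x_t$ depends only on the first $t-1$ samples and $\|x_t\|_p\le(1-\kappa\eta_t)\|\Delta_{t-1}\|_p$.

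The function $f=\|\cdot\|_p^2$ is continuously differentiable. Away from the origin its Hessian is continuous and homogeneous of degree zero, hence bounded. Thus $\nabla f$ is Lipschitz, and

$$f(x+y)\le f(x)+\nabla f(x)^\top y+C\|y\|^2.$$

Apply this with $x=x_t$ and $y=\eta_t(Z_t+Z_t')$, and take expectations. The linear term vanishes. Since $\|Z_t'\|\le2\|\Delta_{t-1}\|_p$, the numbers $m_t=\mathbb Ef(\Delta_t)$ satisfy

$$m_t\le(1-\kappa\eta_t)^2m_{t-1}+C\eta_t^2(1+m_{t-1}).$$

Put $v_t=m_t/\eta_t$. By (6), there is a $t_0$ such that for all $t>t_0$,

$$v_t\le\big(1-2\kappa\eta_t+o(\eta_t)\big)v_{t-1}+C\eta_t\le(1-\kappa\eta_t)v_{t-1}+C\eta_t.$$

By induction, $v_t\le\max\{v_{t_0},C/\kappa\}$ for $t\ge t_0$, so the sequence $(v_t)$ is bounded. The lemma follows because $\mathbb E\|\Delta_{t-1}\|^2\le v_{t-1}\eta_{t-1}$ and, by (6), $\eta_{t-1}/\eta_t$ is bounded. ∎

*Proof of Lemma B.2.* Write $\omega=\operatorname{osc}_{h,T}(W)$, set $W_j=0$ for $j<0$, and let

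$$\overline W_k=\frac1h\sum_{j=0}^{h-1}W_{k-j}.$$

For $1\le k\le T$,

$$\|W_k-\overline W_k\|\le\omega,\qquad\|\overline W_k-\overline W_{k-1}\|=\frac{\|W_k-W_{k-h}\|}{h}\le\eta_k\omega.$$

Let $e_k=GS_k-\overline W_k$, so that $e_0=0$. Multiplying (1) by $G$ and subtracting $\overline W_k$ gives

$$e_k=(I-\eta_kG)\big(e_{k-1}+\overline W_{k-1}-\overline W_k\big)+\eta_kG\big(W_k-\overline W_k\big).$$

By (4),

$$\|e_k\|\le\big(1-(1-\gamma)\eta_k\big)\|e_{k-1}\|+(2+\gamma)\eta_k\omega.$$

Induction yields $\|e_k\|\le(2+\gamma)\omega/(1-\gamma)$. Hence $\|GS_k-W_k\|\le\|e_k\|+\omega\le3\omega/(1-\gamma)$. ∎

## C PROOF OF THEOREM 4.1

Appendix B uses $\mathcal L$ and $\pi^*$ only through (2), (4) and (8), so it suffices to check these three facts in the regularized setting.

The derivative of $\mathcal L_\lambda$ at $Q$ is the stochastic matrix $\Pi^\pi$ with $\pi(a|s)\propto e^{Q(s,a)/\lambda}$. This gives (2), and with it the existence and uniqueness of $Q_\lambda^*$. The bounds (4) hold for every policy.

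The second derivative of $(\mathcal L_\lambda Q)(s)$ in a direction $v$ is

$$\lambda^{-1}\,\mathrm{Var}_{a\sim\pi(\cdot|s)}\big(v(s,a)\big)\in\big[0,\|v\|^2/\lambda\big].$$

Taylor's formula at $Q_\lambda^*$ therefore gives (8) with $L=1/(2\lambda)$. ∎
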